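# A Short Convergence Proof for Dynamic Compression in EF21, DIANA and DASHA

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed training saves communication by rounding messages to a finite grid. This creates an absolute error that does not shrink with the message. The paper *Dynamic Compression in Distributed Communications for Reduction of Transmission Losses* shows that geometric refinement of the grid restores the usual rates of EF21, DIANA and DASHA. Its proof uses five error recursions and six Lyapunov computations. We give a proof with one of each. The three methods are instances of one linear system, and one scalar sequence bounds their messages, local errors and averaged errors simultaneously. We obtain the nonconvex and the Polyak–Łojasiewicz theorem with stepsizes at least as large and a better exponent in the linear rate. Two of the printed claims need corrections, which we justify by examples.

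## 1 Introduction

Large models are trained on many devices, and exchanging gradients can cost more than computing them. The devices therefore compress what they send. In methods such as EF21, DIANA and DASHA, the compressed vector is a difference that tends to zero, so an error proportional to the message also disappears.

A finite grid behaves differently: it cannot resolve numbers far below its smallest positive point. The paper named in the abstract, cited below as [DC], handles this by refining the grid every $N$ iterations. Its main result, Theorems 1 and 2 there, is an $\mathcal O(1/K)$ rate for smooth nonconvex problems and a linear rate under the Polyak–Łojasiewicz (PL) condition. This note gives a simpler proof of that result.

### 1.1 Compression

We use the two operator classes of [DC], written with a common parameter $\omega$.

**Definition 1** (Inexact unbiased operator). *A random map $\mathcal C:\mathbb R^d\to\mathbb R^d$ is unbiased with parameters $\omega,\varepsilon\ge0$ if $\mathbb E\,\mathcal C(u)=u$ and*

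$$\mathbb E\|\mathcal C(u)-u\|^2\le\omega\|u\|^2+\varepsilon. \tag{1}$$

**Definition 2** (Inexact biased operator). *A possibly random map $\mathcal C$ is biased with parameters $\alpha\in(0,1]$ and $\varepsilon\ge0$ if it satisfies (1) with $\omega=1-\alpha$.*

Appendix A checks these properties for rounding within the range of a grid.

## 2 Related works and our contribution

DIANA (Mishchenko et al., 2019; Li & Richtárik, 2020) compresses the difference between a gradient and a learned shift. EF21 (Richtárik et al., 2021) uses a related mechanism with biased operators. DASHA (Tyurin & Richtárik, 2022) adds momentum and depends more mildly on $\omega$ than DIANA.

Shrinking quantizers appear in Pu et al. (2015) and Magnússon et al. (2019). Michelusi et al. (2021) and Wang et al. (2026) allow both relative and absolute errors in optimization over networks.

The closest works are the unified analyses, and the three below have no absolute error. The 3PC framework (Richtárik et al., 2022) derives convergence from one contracting error sequence, and covers EF21. EF-BV (Condat et al., 2022) treats EF21 and DIANA as one algorithm with a two-term Lyapunov function, but does not include DASHA. Shestakov et al. (2025) cover all three methods. They assume two coupled recursions, verify them in a separate lemma for each method, and use a three-term Lyapunov function.

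The second recursion has a clear origin. In DASHA the averaged error is driven by the local errors, and bounding it by them loses a factor $n$. In DIANA the next error is driven by the current compressor input, which the current error does not control. We avoid both difficulties by tracking the variance that (1) *permits* instead of the errors that occur.

• **One linear system.** The three methods obey the same two identities with different coefficients (Lemma 1).

• **One scalar sequence.** The accumulated right-hand side of (1) dominates the input, the local error and the averaged error. It therefore satisfies a closed recursion, proved once for all methods (Lemma 2). This replaces the five recursions of [DC], and there are no coupled error terms to balance.

• **No loss in the rates.** One inequality (Lemma 3) gives both theorems. Section 4 compares the constants.

The passage from Lemma 2 to Lemma 3 is standard. It uses the descent inequality of Li et al. (2021) as in EF21 and 3PC, and we prove it in full. Auxiliary variance sequences also appear in Gorbunov et al. (2020). Our contribution is the common system and the choice of sequence. For EF21 alone the argument is essentially the classical one; the saving is that DIANA and DASHA need no further estimates.

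## 3 Main part

A server and $n$ nodes solve

$$\min_{x\in\mathbb R^d}\Big\{f(x)=\frac1n\sum_{i=1}^nf_i(x)\Big\},\qquad f^*=\inf f>-\infty .$$

### 3.1 Definitions

For a family $y=(y_1,\dots,y_n)$ of random vectors, write

$$\bar y=\frac1n\sum_{i}y_i,\qquad |y|^2=\frac1n\sum_i\mathbb E\|y_i\|^2 .$$

In round $k$, node $i$ compresses an input $u_i^k$ to a message $\Delta_i^k$ and forms an estimate $g_i^k$ of $\nabla f_i(x^k)$. The server sets $x^{k+1}=x^k-\gamma\bar g^k$. These are the recursions analyzed in Appendix B of [DC]:

**Algorithm 1 (EF21).**
$$u_i^{k+1}=\nabla f_i(x^{k+1})-g_i^k,\qquad g_i^{k+1}=g_i^k+\Delta_i^{k+1}.$$

**Algorithm 2 (DIANA).**
$$u_i^k=\nabla f_i(x^k)-h_i^k,\qquad g_i^k=h_i^k+\Delta_i^k,\qquad h_i^{k+1}=h_i^k+m\Delta_i^k.$$

**Algorithm 3 (DASHA).**
$$u_i^{k+1}=\nabla f_i(x^{k+1})-\nabla f_i(x^k)-m\big(g_i^k-\nabla f_i(x^k)\big),\qquad g_i^{k+1}=g_i^k+\Delta_i^{k+1}.$$

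The point $x^0$ is fixed. The initial states, $h_i^0$ for DIANA and $g_i^0$ otherwise, are arbitrary square-integrable vectors. For EF21 and DASHA we put $u^0=0$. Define

$$\xi_i^k=\Delta_i^k-u_i^k,\qquad e_i^k=g_i^k-\nabla f_i(x^k),\qquad \delta_i^{k+1}=\nabla f_i(x^{k+1})-\nabla f_i(x^k).$$

**Assumption 1** (Smoothness). *Each $\nabla f_i$ is $L_i$-Lipschitz, and $L^2=\frac1n\sum_iL_i^2$.*

**Assumption 2** (PL condition). *For some $\mu>0$ and all $x$, $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$.*

**Assumption 3** (Compression). *Conditionally on the past, each message of round $k$ satisfies (1) with deterministic parameters $\omega,\varepsilon_k$. For EF21, $\omega<1$. For DIANA and DASHA, $\xi_1^k,\dots,\xi_n^k$ are conditionally independent and centered.*

For rounding operators, Assumption 3 requires the inputs to lie within the range of the grid, as is assumed in Appendix A.1 of [DC]. Assumptions 1 and 3 make all expectations below finite, by induction on $k$.

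The constants for each method are as follows. The values of $m$ are those of [DC].

| | $m$ | $a$ | $b$ | $\nu$ | $q$ | $\theta$ | $\beta$ |
|---|---|---|---|---|---|---|---|
| EF21 | $1$ | $0$ | $0$ | $1$ | $\sqrt\omega$ | $1-q$ | $\omega/\theta$ |
| DIANA | $\frac1{1+\omega}$ | $1-m$ | $0$ | $\frac1n$ | $\sqrt{1-m}$ | $1-q$ | $\omega/\theta$ |
| DASHA | $\frac1{1+2\omega}$ | $0$ | $1-m$ | $\frac1n$ | $\frac12$ | $m$ | $2\omega$ |

For $\omega>0$, substitution shows that every row satisfies

$$b^2+\frac{a^2+m^2\omega}{q}=1-\theta,\qquad \frac{\omega}{1-q}=\beta. \tag{2}$$

Indeed, $a^2+m^2\omega=q^2$ in the first two rows, and $2m\omega=1-m$ in the third.

**Convergence per iteration**

**Lemma 1** (Common system). *For all three methods and all $k\ge0$,*

$$u^{k+1}=\delta^{k+1}+au^k-me^k,\qquad e^{k+1}=be^k+\xi^{k+1}. \tag{3}$$

*For DIANA, $e^k=\xi^k$ for all $k\ge0$.*

The sequence on which the proof rests is

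$$\sigma_0=\max\Big\{\omega|u^0|^2,\ |e^0|^2,\ \tfrac1\nu\mathbb E\|\bar e^0\|^2\Big\},\qquad \sigma_{k+1}=b^2\sigma_k+\omega|u^{k+1}|^2+\varepsilon_{k+1}. \tag{4}$$

**Lemma 2** (Variance sequence). *Under Assumptions 1 and 3,*

$$\omega|u^k|^2\le\sigma_k,\qquad |e^k|^2\le\sigma_k,\qquad \mathbb E\|\bar e^k\|^2\le\nu\sigma_k, \tag{5}$$

$$\sigma_{k+1}\le(1-\theta)\sigma_k+\beta L^2\gamma^2\,\mathbb E\|\bar g^k\|^2+\varepsilon_{k+1}. \tag{6}$$

Write $F^k=\mathbb Ef(x^k)-f^*$.

**Lemma 3** (One step). *Under Assumptions 1 and 3, let $\eta>0$, $\ 0<\gamma\le\frac1{L(1+\sqrt{\nu\beta/\eta})}$ and $c=\frac{\gamma\nu}{2\eta}$. Then*

$$F^{k+1}+c\sigma_{k+1}\le F^k-\frac\gamma2\mathbb E\|\nabla f(x^k)\|^2+(1-\theta+\eta)\,c\sigma_k+c\varepsilon_{k+1}. \tag{7}$$

### 3.2 Dynamic data type

The grid is replaced every $N$ iterations, and each replacement multiplies its absolute error by at most $\rho\in(0,1)$. All we use about this schedule is

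$$\varepsilon_k\le\varepsilon_0\,\rho^{\lfloor k/N\rfloor}. \tag{8}$$

For example, multiplying every grid point by $\sqrt\rho$ gives (8) and leaves $\omega$ unchanged.

### 3.3 Convergence analysis

Both theorems hold for each of the three methods.

**Theorem 1** (Nonconvex rate). *Let Assumptions 1 and 3 and the schedule (8) hold, and let $0<\gamma\le\frac1{L(1+\sqrt{\nu\beta/\theta})}$. Then*

$$\min_{0\le k<K}\mathbb E\|\nabla f(x^k)\|^2\le\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(x^k)\|^2\le\frac{C_1}K+\frac{C_2N}K\varepsilon_0,$$

*where $C_1=\frac{2F^0}\gamma+\frac{\nu\sigma_0}\theta$ and $C_2=\frac\nu{\theta(1-\rho)}$.*

**Theorem 2** (PL rate). *Let Assumptions 1–3 and the schedule (8) hold, and let*

$$0<\gamma\le\min\Big\{\frac1{L(1+\sqrt{2\nu\beta/\theta})},\ \frac\theta{2\mu}\Big\},\qquad \lambda=1-\gamma\mu,\qquad V^k=F^k+\frac{\gamma\nu}\theta\sigma_k .$$

*For every $\tau$ with $\max\{\sqrt\lambda,\rho^{1/N}\}\le\tau<1$,*

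$$F^k+\frac{\gamma\nu}{\theta n}\sum_{i=1}^n\mathbb E\|\nabla f_i(x^k)-g_i^k\|^2\ \le\ V^k\ \le\ \tau^kM,\qquad M=\max\Big\{V^0,\frac{2\nu\varepsilon_0}{\theta\mu\tau^N}\Big\}. \tag{9}$$

*In particular:*

1. *Convergence is linear for every $N$ and $\rho$.*
2. *If $N\le C\log\rho/\log\lambda$ with $C\ge2$, then (9) holds with $\tau=\lambda^{1/C}$.*
3. *If $\rho\le\sqrt\lambda$, which holds whenever $N\le2\log\rho/\log\lambda$, then*
$$V^k\le(1-\gamma\mu)^{\frac k{2N}}\max\Big\{V^0,\frac{3\nu\varepsilon_0}{\theta\mu}\Big\}.$$

Part 3 is the bound $V^k\le(1-\gamma\mu)^{k/(2N)}V^0$ of [DC] once the first grid satisfies $3\nu\varepsilon_0\le\theta\mu V^0$. Part 2 removes $N$ from the exponent.

**Remark 1.** Theorem 2 of [DC] is printed without a condition on the first grid, although its appendix version (Theorem 4 there) has one. Some dependence on $\varepsilon_0$ is necessary. Run EF21 with $n=d=1$, $f(x)=x^2/2$, $g^0=0$, and $x^0>0$ so small that it is rounded to zero. Then $(x^1,g^1)=(x^0,g^0)$, so neither the function gap nor the error decreases.

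## 4 Comparison of constants

The algorithms are unchanged, so in place of experiments we compare our constants with those in Lemmas 11–13 of [DC]. Both analyses have a nonconvex stepsize bound $1/(L(1+A))$. In both, a constant absolute error $\varepsilon$ adds $B\varepsilon$ to the bound on the squared gradient norm.

For DIANA, [DC] uses the second-moment parameter $\Omega=1+\omega$, and we use $\theta\ge m/2=1/(2\Omega)$.

| | $A^2=\nu\beta/\theta$ here | $A^2$ in [DC] | $B=\nu/\theta$ here | $B$ in [DC] |
|---|---|---|---|---|
| EF21 | $\omega/\theta^2$ | same | $1/\theta$ | same |
| DIANA | $\le4\omega\Omega^2/n$ | $(2\Omega+4\Omega^3)/n$ | $\le2\Omega/n$ | $(1+4\Omega^2)/n$ |
| DASHA | $2\omega(2\omega+1)/n$ | $16\omega(2\omega+1)/n$ | $(2\omega+1)/n$ | $(8\omega+2)/n$ |

In the PL case our $A^2$ doubles, while that of [DC] at least doubles. Our second restriction, $\gamma\le\theta/(2\mu)$, equals theirs for EF21 and DASHA and is no stronger for DIANA.

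The DIANA row includes a correction. Lemma 12 of [DC] sets two constants to $2\Omega/n$ where its derivation gives $2\Omega$, so it divides by $n$ twice. Remark 2 in Appendix B shows that the lemma fails with the printed stepsize.

## References

[DC] Dynamic Compression in Distributed Communications for Reduction of Transmission Losses. Manuscript.

A. Beznosikov, S. Horváth, P. Richtárik, M. Safaryan. On biased compression for distributed learning. *JMLR* 24(276), 2023.

L. Condat, K. Yi, P. Richtárik. EF-BV: A unified theory of error feedback and variance reduction mechanisms for biased and unbiased compression in distributed optimization. arXiv:2205.04180, 2022.

E. Gorbunov, F. Hanzely, P. Richtárik. A unified theory of SGD: Variance reduction, sampling, quantization and coordinate descent. *AISTATS*, 2020.

Z. Li, H. Bao, X. Zhang, P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021.

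Z. Li, P. Richtárik. A unified analysis of stochastic gradient methods for nonconvex federated optimization. arXiv:2006.07013, 2020.

S. Magnússon, H. Shokri-Ghadikolaei, N. Li. On maintaining linear convergence of distributed learning and optimization under limited communication. arXiv:1902.11163, 2019.

N. Michelusi, G. Scutari, C.-S. Lee. Finite-bit quantization for distributed algorithms with linear convergence. arXiv:2107.11304, 2021.

K. Mishchenko, E. Gorbunov, M. Takáč, P. Richtárik. Distributed learning with compressed gradient differences. arXiv:1901.09269, 2019.

Y. Pu, M. N. Zeilinger, C. N. Jones. Quantization design for distributed optimization. arXiv:1504.02317, 2015.

P. Richtárik, I. Sokolov, I. Fatkhullin. EF21: A new, simpler, theoretically better, and practically faster error feedback. arXiv:2106.05203, 2021.

P. Richtárik, I. Sokolov, I. Fatkhullin, E. Gasanov, Z. Li, E. Gorbunov. 3PC: Three point compressors for communication-efficient distributed training and a better theory for lazy aggregation. arXiv:2202.00998, 2022.

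A. Shestakov, V. Parfenov, A. Beznosikov. Unified theory of adaptive variance reduction. arXiv:2511.04569, 2025.

A. Tyurin, P. Richtárik. DASHA: Distributed nonconvex optimization with communication compression, optimal oracle complexity, and no client synchronization. arXiv:2202.01268, 2022.

H. Wang, M. Liwang, Y. Hong, K. H. Johansson, X. Yi. Unified communication compression beyond global error bounds for distributed nonconvex optimization. arXiv:2604.10615, 2026.

## A Compressors analysis

The theorems apply with any valid pair $(\omega,\varepsilon)$. For completeness we derive one for rounding. The relative constants are those of Beznosikov et al. (2023).

Take a grid $0<t_1<\dots<t_J$ together with the point $0$, and let $p=\max_jt_{j+1}/t_j$. Let $s\le t_J$ be the magnitude of a coordinate. If $s$ lies between consecutive positive points $t<t'$, then

$$t'(s-t)+t(t'-s)=(t'-t)s .$$

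Hence nearest-point rounding has error $\min\{s-t,t'-s\}\le\frac{t'-t}{t'+t}s$. By the AM–GM inequality, unbiased rounding has variance $(s-t)(t'-s)\le\frac{(t'-t)^2}{4tt'}s^2$. If $s\le t_1$, both mean squared errors are at most $t_1^2/4$.

Summing over coordinates gives (1) with $\varepsilon=dt_1^2/4$, and with $\omega=\big(\frac{p-1}{p+1}\big)^2<1$ or $\omega=\frac{(p-1)^2}{4p}$ respectively. For nearest-point rounding on a grid without $0$, the same argument gives $\varepsilon=dt_1^2$.

## B Per iteration progress

*Proof of Lemma 1.* For DASHA, $u^{k+1}=\delta^{k+1}-me^k$ by definition, and so

$$e^{k+1}=e^k-\delta^{k+1}+u^{k+1}+\xi^{k+1}=(1-m)e^k+\xi^{k+1}.$$

EF21 is the same recursion with $m=1$. For DIANA, $g_i^k=h_i^k+u_i^k+\xi_i^k=\nabla f_i(x^k)+\xi_i^k$. Thus $e^k=\xi^k$ and $u^{k+1}=\delta^{k+1}+u^k-m(u^k+e^k)$. ∎

*Proof of Lemma 2.* The first bound in (5) is immediate from (4). For the other two, Assumption 3 gives

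$$|\xi^{k+1}|^2\le\omega|u^{k+1}|^2+\varepsilon_{k+1},\qquad \mathbb E\|\bar\xi^{k+1}\|^2\le\nu|\xi^{k+1}|^2 .$$

The second inequality follows from Jensen's inequality for EF21, and from independence and centering otherwise. Either $b=0$ or $\xi^{k+1}$ is conditionally centered, so squaring the second identity in (3) produces no cross term:

$$|e^{k+1}|^2=b^2|e^k|^2+|\xi^{k+1}|^2,\qquad \mathbb E\|\bar e^{k+1}\|^2=b^2\,\mathbb E\|\bar e^k\|^2+\mathbb E\|\bar\xi^{k+1}\|^2 .$$

Comparing with (4) proves (5) by induction.

We turn to (6). If $\omega=0$, then $b=0$ and $\sigma_{k+1}=\varepsilon_{k+1}$, so assume $\omega>0$. Put $r=au^k-me^k$. Either $a=0$ or $e^k=\xi^k$ is centered given $u^k$. Hence, by (5),

$$\omega|r|^2=a^2\omega|u^k|^2+m^2\omega|e^k|^2\le(a^2+m^2\omega)\sigma_k .$$

By (3) and convexity, $|u^{k+1}|^2\le\frac1q|r|^2+\frac1{1-q}|\delta^{k+1}|^2$. Substituting into (4),

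$$\sigma_{k+1}\le\Big(b^2+\frac{a^2+m^2\omega}q\Big)\sigma_k+\frac\omega{1-q}|\delta^{k+1}|^2+\varepsilon_{k+1}.$$

Now (6) follows from (2) and the smoothness bound $|\delta^{k+1}|^2\le L^2\gamma^2\mathbb E\|\bar g^k\|^2$. ∎

*Proof of Lemma 3.* The function $f$ is $L$-smooth because $\frac1n\sum_iL_i\le L$. Therefore

$$f(x^{k+1})\le f(x^k)-\gamma\langle\nabla f(x^k),\bar g^k\rangle+\frac{L\gamma^2}2\|\bar g^k\|^2 .$$

Use $2\langle\nabla f(x^k),\bar g^k\rangle=\|\nabla f(x^k)\|^2+\|\bar g^k\|^2-\|\bar e^k\|^2$, take expectations, and apply (5) with $\gamma\nu/2=\eta c$:

$$F^{k+1}\le F^k-\frac\gamma2\mathbb E\|\nabla f(x^k)\|^2-\frac\gamma2(1-\gamma L)\,\mathbb E\|\bar g^k\|^2+\eta c\sigma_k .$$

Add $c$ times (6). With $A=\sqrt{\nu\beta/\eta}$, the coefficient of $\mathbb E\|\bar g^k\|^2$ becomes $-\frac\gamma2\big(1-\gamma L-(\gamma LA)^2\big)$. The stepsize condition says $\gamma LA\le1-\gamma L\le1$, so this coefficient is nonpositive. Dropping the term gives (7). ∎

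**Remark 2** (The printed DIANA stepsize). This example is used only for the comparison in Section 4. Lemma 12 of [DC] allows $\gamma L\le(1+\sqrt{2\Omega+4\Omega^3}/n)^{-1}$. For $\Omega=10^4$, $n=4\cdot10^6$ and $L=1$, this includes $\gamma=1/2$.

Take $d=1$ and $f_i(x)=z_ix^2/2$ with $z_i=(-1)^i$, so that $f\equiv0$. Let $\mathcal C(u)=\Omega u$ with probability $m=1/\Omega$, and $\mathcal C(u)=0$ otherwise. Then (1) is an equality with $\omega=\Omega-1$ and $\varepsilon=0$. Start from $x^0=1$ and $h^0=0$, and put $v^k=\frac1n\sum_iz_iu_i^k$, so $v^0=1$. Since $\delta_i^{k+1}=-\gamma z_i\bar\xi^k$, (3) gives

$$v^{k+1}=(1-m)v^k-\frac1n\sum_i(\gamma+mz_i)\xi_i^k .$$

Using $|u^k|^2\ge\mathbb E(v^k)^2$, we obtain

$$\mathbb E(v^{k+1})^2\ge\Big((1-m)^2+\frac{(\gamma-m)^2\omega}n\Big)\mathbb E(v^k)^2\ge1.0004\,\mathbb E(v^k)^2 .$$

Hence $\mathbb E\|\bar e^k\|^2=\frac\omega n|u^k|^2\to\infty$. The lemma would keep this quantity bounded, since its Lyapunov function is claimed to be nonincreasing and is at least $\frac\gamma2\mathbb E\|\bar e^k\|^2$.

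## C Dynamic data type

*Proof of Theorem 1.* Take $\eta=\theta$ in (7) and sum over $0\le k<K$. Since $F^K+c\sigma_K\ge0$, the schedule (8) gives

$$\frac\gamma2\sum_{k=0}^{K-1}\mathbb E\|\nabla f(x^k)\|^2\le F^0+c\sigma_0+c\,\frac{N\varepsilon_0}{1-\rho},\qquad c=\frac{\gamma\nu}{2\theta}.$$

Divide by $\gamma K/2$. ∎

*Proof of Theorem 2.* The first inequality in (9) follows from (5). For the second, take $\eta=\theta/2$ in (7), so that $c=\gamma\nu/\theta$. The PL condition and $1-\theta/2\le\lambda$ give

$$V^{k+1}\le\lambda V^k+c\varepsilon_{k+1}.$$

We have $\lambda\le\tau\sqrt\lambda\le\tau(1-\frac{\gamma\mu}2)$. By (8) and $\rho\le\tau^N$, we also have $c\varepsilon_{k+1}\le c\varepsilon_0\tau^{k+1-N}\le\frac{\gamma\mu}2\tau^{k+1}M$. Thus $V^k\le\tau^kM$ implies $V^{k+1}\le\tau^{k+1}M$. Since $V^0\le M$, this proves (9).

Parts 1–3 are the choices $\tau=\max\{\sqrt\lambda,\rho^{1/N}\}$, $\tau=\lambda^{1/C}$ and $\tau=\lambda^{1/(2N)}$. In the last case $2/\tau^N=2/\sqrt\lambda<3$, because $\lambda\ge\frac12$. ∎
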